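\documentclass[11pt,a4paper]{article}

\usepackage{amsmath, amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\qed}{\hfill \ensuremath{\square}}
\newcommand{\pf}{\noindent {\sl Proof}. \ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The learned noise predictor determines the data distribution\\ under self-decomposable forward-process noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With Gaussian forward-process noise, the optimal noise predictor of a diffusion model is a multiple of the score, and so it determines the data distribution. With other noises it is not a score, and it is unclear whether it still determines the data. This is the question of whether the posterior mean determines the prior in a location family, and also the identifiability problem for drifting models. We answer it affirmatively for every nondegenerate self-decomposable noise on the line. In $\R^d$ we do so for every such noise that has independent coordinates, is rotation invariant, or satisfies two regularity conditions. Nothing is assumed about the data, and no moments are needed. The result covers Student-$t$, Cauchy, stable, gamma, hyperbolic and stretched exponential noise, in addition to the known Gaussian and Mat\'ern cases. We also prove a stability estimate, and show by an explicit example that the result fails for infinitely divisible noise.
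\end{abstract}

\section{Introduction}

A denoising diffusion probabilistic model \cite{Ho} is trained to recover the noise $\epsilon_t$ from ${\bf x}_t=\sqrt{\bar\alpha_t}\,{\bf x}_0+\sqrt{1-\bar\alpha_t}\,\epsilon_t$. When $\epsilon_t$ is standard Gaussian, the optimal predictor is
\begin{equation}\label{tweedie}
\epsilon_\theta({\bf x}_t,t)=-\sqrt{1-\bar\alpha_t}\,\nabla\log q({\bf x}_t).
\end{equation}
Hence the predictor at one timestep determines the marginal $q({\bf x}_t)$ and, by deconvolution, the data distribution; see \cite{DPS}. Diffusion models have also been built on gamma, stable and Student-$t$ noise \cite{Nach,Yoon,Pandey}, for which \eqref{tweedie} is false. Does the noise predictor still determine the data?

In Bayesian terms, we are asking whether the posterior mean determines the prior in a location family. The special case of a linear posterior mean is classical \cite{DY,AVR}. Extensions of Tweedie's formula to other noises can be found in \cite{RS,Torres,Leban}, but a formula for the posterior mean in terms of the marginal does not say whether the marginal can be recovered. The same problem was raised for drifting models by Deng et al.\ \cite{Deng}, who left open when a vanishing drift forces the generated distribution to equal the data distribution. The closest result we know is that of Lee \cite{Lee}. It settles the Gaussian kernel and the Mat\'ern kernels of order at least $1/2$, including the Laplace kernel, through a second-order elliptic relation that is special to these kernels.

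In this work, we start from the two-step derivation of \eqref{tweedie} given by Yun \cite{Yun}. The first step writes the predictor as the posterior average of the forward-process noise, and makes no use of Gaussianity. The second step takes a linear identity satisfied by the noise density and averages it over ${\bf x}_0$. We keep the first step. In the second, we use the stationarity equation of an Ornstein--Uhlenbeck process with jumps, which is available whenever the noise is self-decomposable.

We first fix the notation. After division by $\sqrt{1-\bar\alpha_t}$, the forward process at a given timestep reads
$$y=x+\epsilon,\qquad x\sim\mu,$$
where $\mu$ is an arbitrary probability measure on $\R^d$ and $\epsilon$ is independent of $x$ with density $k$. Put
$$q_\mu(y)=\int k(y-x)\,\mu(dx),\qquad J_\mu(y)=\int (y-x)\,k(y-x)\,\mu(dx).$$
The \emph{noise predictor} of $\mu$ is the posterior average
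\begin{equation}\label{pred}
\epsilon_\mu(y)=\frac{J_\mu(y)}{q_\mu(y)}\qquad\text{on }\{q_\mu>0\}.
\end{equation}
If $\E|\epsilon|^2<\infty$, it minimizes $\E|\epsilon-f(y)|^2$, as in \cite[Theorem 1.1]{Yun}. For the noises considered below, the integral $J_\mu$ converges absolutely almost everywhere even when $\E|\epsilon|=\infty$. We say that $\mu_1$ and $\mu_2$ \emph{have the same noise predictor} if $\epsilon_{\mu_1}=\epsilon_{\mu_2}$ almost everywhere on the set where both are defined.

The noise is \emph{self-decomposable} if for each $\rho\in(0,1)$ it has the law of $\rho\epsilon+\eta_\rho$ for some $\eta_\rho$ independent of $\epsilon$. It is \emph{nondegenerate} if it is not concentrated on an affine hyperplane. A nondegenerate self-decomposable law has a density $k$ \cite[Theorem 27.13]{Sato}. By \cite[Theorem 17.5]{Sato}, its characteristic function has the form
\begin{equation}\label{bdlp}
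\hat k(\xi)=\E e^{i\xi\cdot\epsilon}=\exp\int_0^1\Psi(s\xi)\,\frac{ds}{s},
\end{equation}
where $\E e^{i\xi\cdot L_\tau}=e^{\tau\Psi(\xi)}$ for a L\'evy process $(L_\tau)_{\tau\ge0}$. We write $a$ for the Gaussian covariance matrix of this process and $\nu$ for its L\'evy measure:
$$\Psi(\xi)=ib\cdot\xi-\tfrac12\,\xi\cdot a\xi+\int\big(e^{i\xi\cdot z}-1-i\xi\cdot z\,1_{|z|\le1}\big)\,\nu(dz).$$

\begin{thm}\label{main}
Let $\epsilon$ be nondegenerate and self-decomposable. Suppose that one of the following holds.
\begin{itemize}
\item[\rm(i)] $d=1$, or more generally the coordinates of $\epsilon$ are independent.
\item[\rm(ii)] $d\ge2$ and the law of $\epsilon$ is rotation invariant.
\item[\rm(iii)] Both of the following conditions are satisfied:
\begin{itemize}
\item[\rm(A)] for some $c\in\R^d$ and every $l$, the distributional derivative $\partial_l\big((z_l-c_l)k(z)\big)$ belongs to $L^1(\R^d)$;
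\item[\rm(B)] $\operatorname{Re}\Psi(\xi)<0$ for every $\xi\ne0$.
\end{itemize}
\end{itemize}
Then two probability measures with the same noise predictor are equal.
\end{thm}

Section 2 contains the proof. The role of \eqref{tweedie} is taken by the equality
\begin{equation}\label{fund}
\mathcal L^*q_\mu+\dv(q_\mu\,\epsilon_\mu)=0,
\end{equation}
where $\mathcal L^*$ is the Fourier multiplier with symbol $\Psi$. For standard Gaussian noise $\mathcal L^*$ is the Laplacian, and \eqref{fund} is the divergence of $\nabla q_\mu+q_\mu\epsilon_\mu=0$.

When $\mu$ is a point mass, \eqref{fund} is the identity underlying Stein's method for self-decomposable laws \cite{AH}. For stable noise it corresponds to the fractional score of \cite{Yoon}, and posterior averaging of generators is used systematically in \cite{GM}. Our task is to show that two different marginals cannot solve \eqref{fund} with the same predictor. We do this with an energy identity for the ratio of two solutions, a standard device for stationary Fokker--Planck equations \cite{BKRS}. Here there may be no diffusion term and no regularity of the drift is given. What replaces them is that the fields $J_{\mu_1}$ and $J_{\mu_2}$ are proportional coordinate by coordinate.

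The theorem applies directly to drifting models. For a positive kernel $k$, the drift of \cite{Deng} between the data $\mu_1$ and the generated distribution $\mu_2$ is
$$V(y)=\frac{\int (x-y)k(y-x)\,\mu_1(dx)}{\int k(y-x)\,\mu_1(dx)}-\frac{\int (x-y)k(y-x)\,\mu_2(dx)}{\int k(y-x)\,\mu_2(dx)}.$$

\begin{cor}\label{cor}
Let $d\ge1$. Up to a constant factor and a dilation, let $k$ be an isotropic stable density or one of the kernels
\begin{align*}
&(1+|z|^2)^{-\beta}\quad(\beta>d/2), && e^{-|z|^\beta}\quad(0<\beta\le1),\\
&e^{-\beta\sqrt{1+|z|^2}}\quad(\beta>0), && |z|^\beta K_\beta(|z|)\quad(\beta>0),
\end{align*}
where $K_\beta$ is the modified Bessel function. If $V=0$ almost everywhere in $\R^d$, then $\mu_1=\mu_2$.
\end{cor}

\noindent{\sl Proof of Corollary} \ref{cor}. \
Normalize $k$ to be a probability density. Then $V=\epsilon_{\mu_2}-\epsilon_{\mu_1}$, so by Theorem \ref{main} it suffices to check that $k$ is self-decomposable. For stable laws this is immediate.

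Each of the other kernels is the density of $\sqrt W N$, with $N\sim\Ncal(0,I)$ and $W>0$ independent. Suppose that $W$ is self-decomposable. Then $W$ has the law of $\rho^2W+W_\rho$ with an independent $W_\rho\ge0$, and
$$\hat k(\xi)=\E e^{-W|\xi|^2/2}=\hat k(\rho\xi)\,\E e^{-W_\rho|\xi|^2/2}.$$
Hence $k$ is self-decomposable.

For the Student, hyperbolic and Mat\'ern kernels, $W$ is inverse gamma, generalized inverse Gaussian and gamma, respectively. These laws are self-decomposable \cite{Hal}. For $e^{-|z|^\beta}$, the density of $W$ is proportional to $w^{d/2-2}f_{\beta/2}(1/(2w))$, where $f_\alpha$ is the positive stable density with Laplace transform $e^{-s^\alpha}$. For $\alpha\le1/2$, the function $f_\alpha$ is hyperbolically completely monotone \cite{BS}. This property is preserved by inversion and scaling of the argument and by multiplication with powers, and a probability density having it is self-decomposable \cite[Chapter 5]{Bon}. \qed

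\medskip
The method also gives a quantitative statement.

\begin{thm}\label{stab}
Let $\epsilon$ be as in Theorem \ref{main}. Suppose that $\log k$ is $K$-Lipschitz and that $\nu(dz)\ge c_R\,dz$ on $\{0<|z|\le2R\}$, where $c_R>0$. For probability measures $\mu_1,\mu_2$, put
$$\Delta=\int\min(q_{\mu_1},q_{\mu_2})\,|\epsilon_{\mu_1}-\epsilon_{\mu_2}|\,dy.$$
Then, for every ball $B$ of radius $R$,
$$\|q_{\mu_1}-q_{\mu_2}\|_{L^1}\le\Big(\frac{8K\|k\|_\infty}{c_R}\,\Delta\Big)^{1/2}+4\int_{\R^d\setminus B}(q_{\mu_1}+q_{\mu_2})\,dy .$$
\end{thm}

For example, isotropic Cauchy noise has $K=(d+1)/2$ and $\nu(dz)=\|k\|_\infty|z|^{-d-1}dz$. The first term is then $2\big((d+1)(2R)^{d+1}\Delta\big)^{1/2}$, which is polynomial in $R$. The proof is in Section 3.

One might expect Theorem \ref{main} to hold whenever $\hat k$ has no zeros, since $q_\mu$ then determines $\mu$. The next result, proved in Section 4, shows that this is false, and that self-decomposability cannot be weakened to infinite divisibility.

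\begin{thm}\label{counter}
The probability measures
\begin{align*}
\mu_1&=\tfrac1{1160}\big(20\,\delta_{-1}+20\,\delta_1+560\,\delta_{-4}+560\,\delta_4\big),\\
\mu_2&=\tfrac1{1161}\big(33\,\delta_0+4\,\delta_{-2}+4\,\delta_2+560\,\delta_{-4}+560\,\delta_4\big)
\end{align*}
have the same noise predictor for an infinitely divisible noise with a bounded, everywhere positive density. They also have the same noise predictor for a noise whose density is smooth, even and almost everywhere positive, and satisfies $\hat k>0$.
\end{thm}

We do not characterize all noises for which the predictor determines the data, and we do not know whether (A) and (B) can be dropped in case (iii).

\section{Proof of Theorem \ref{main}}

We first prove case (iii), and then derive the other cases. Throughout, $|\nu|$ denotes the total mass of $\nu$.

The density of $r\epsilon$ is $r^{-d}k(z/r)$. Its derivative at $r=1$, as a tempered distribution, is $-\dv(zk)$. By \eqref{bdlp}, its Fourier transform $\hat k(r\xi)$ has $r$-derivative $\Psi(r\xi)\hat k(r\xi)/r$, which is $O(1+|\xi|^2)$ uniformly for $r$ near $1$. Therefore
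\begin{equation}\label{fourier}
\widehat{\dv(zk)}=-\Psi\,\hat k .
\end{equation}

Translating the noise changes neither the problem nor $a$ and $\nu$. So whenever (A) is assumed, we take $c=0$ and put
$$\gamma_l=\partial_l(z_lk)\in L^1(\R^d),\qquad \gamma=\gamma_1+\dots+\gamma_d .$$
Let $P_\tau f$ be the convolution of $f$ with the law of $L_\tau$. The first lemma averages \eqref{fourier} over the data, and is the precise form of \eqref{fund}.

\begin{lem}\label{avg}
Assume {\rm(A)}, and let $\mu$ be a finite measure.
\begin{itemize}
\item[\rm(a)] The integral $J_\mu$ converges absolutely almost everywhere. On almost every line parallel to the $l$-th axis, its $l$-th coordinate agrees almost everywhere with an absolutely continuous function that has integrable derivative $\gamma_l*\mu$ and tends to $0$ at both ends of the line.
\item[\rm(b)] As $\tau\downarrow0$, we have $(P_\tau q_\mu-q_\mu)/\tau\to-\gamma*\mu$ in $L^1(\R^d)$.
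\end{itemize}
\end{lem}

\pf
Take $l=1$ and write $z=(s,z')$. For almost every $z'$, the function $s\mapsto sk(s,z')$ has an absolutely continuous version with integrable derivative $\gamma_1(\cdot,z')$. It therefore has limits at $\pm\infty$. These limits vanish, because $k(\cdot,z')$ is integrable. Thus, almost everywhere,
$$sk(s,z')=\int_{-\infty}^s\gamma_1(r,z')\,dr,\qquad \int_\R\gamma_1(r,z')\,dr=0 .$$
In particular $|s|k(s,z')\le\Gamma(z'):=\int|\gamma_1(r,z')|\,dr$. Since $\Gamma$ is integrable, $\int\Gamma(y'-x')\,\mu(dx)$ is finite for almost every $y'$. Fubini's theorem now gives (a).

By \eqref{fourier}, the Fourier transform of $\gamma*\mu$ is $-\Psi\hat q_\mu$. Comparing Fourier transforms, we obtain
$$P_\tau q_\mu-q_\mu=-\int_0^\tau P_s(\gamma*\mu)\,ds .$$
Since $P_sf\to f$ in $L^1$ as $s\downarrow 0$ for every $f\in L^1$, (b) follows. \qed

\medskip
Let $\mu_1,\mu_2$ be probability measures. We abbreviate $q_i=q_{\mu_i}$ and $J_i=J_{\mu_i}$, and set
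$$q=q_1+q_2,\qquad J=J_1+J_2,\qquad Q=\{q>0\}.$$
Define $h=q_1/q$ on $Q$ and $h=2$ outside $Q$. Then $qh=q_1$ and $Q=\{h\le1\}$. Finally, let
$$D(z)=\int q(y)\big(h(y+z)-h(y)\big)^2dy,\qquad S=\{z\in\R^d: D(z)=0\}.$$
Thus $z\in S$ means that $h(y+z)=h(y)$ for almost every $y\in Q$. In that case $y+z\in Q$ for almost every $y\in Q$, so $S$ is closed under addition.

\begin{lem}\label{energy}
Assume {\rm(A)}, and put $g_1=\gamma*\mu_1$ and $g=\gamma*(\mu_1+\mu_2)$. Then $D$ is bounded and continuous, and
$$\int D\,d\nu\ \le\ \lim_{\tau\downarrow0}\frac{\E D(L_\tau)}{\tau}\ =\ \Ecal:=\int\big(2hg_1-h^2g\big)\,dy .$$
\end{lem}

\pf
Expanding the square and using $qh=q_1$, we get
$$D(z)=\int h(y)^2\big(q(y-z)-q(y)\big)\,dy-2\int h(y)\big(q_1(y-z)-q_1(y)\big)\,dy .$$
This shows that $D$ is bounded and continuous, and that
$$\E D(L_\tau)=\int h^2(P_\tau q-q)\,dy-2\int h(P_\tau q_1-q_1)\,dy .$$
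As $h$ is bounded, Lemma \ref{avg}(b) gives the limit.

For every bounded continuous $f$ vanishing near $0$, we have $\tau^{-1}\E f(L_\tau)\to\int f\,d\nu$ \cite[Corollary 8.9]{Sato}. Taking such functions with $0\le f\uparrow D$ proves the inequality. \qed

\medskip
For the rest of this section, $\mu_1$ and $\mu_2$ have the same noise predictor. Since $J_i=0$ wherever $q_i=0$, this means that $q_2J_1=q_1J_2$ almost everywhere, that is,
\begin{equation}\label{prop}
J_1=hJ\quad\text{almost everywhere.}
\end{equation}

\begin{lem}\label{inv}
Assume {\rm(A)}. Then $\Ecal=0$, and $S$ contains both $\supp\nu$ and the range of $a$.
\end{lem}

\pf
Fix $l$. On almost every line parallel to the $l$-th axis, let $u$ and $v$ be the absolutely continuous versions of the $l$-th coordinates of $J_1$ and $J$ given by Lemma \ref{avg}(a). We claim that
\begin{equation}\label{line}
\int_\R\big(2hu'-h^2v'\big)\,dy_l=0 .
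\end{equation}
Both $J_1$ and $J$ vanish outside $Q$, and $0\le h\le1$ on $Q$. So \eqref{prop} and continuity give $|u|\le|v|$ on the whole line.

An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence the integrand in \eqref{line} vanishes almost everywhere on $\{v=0\}$. On each component of the open set $\{v\ne0\}$ we have $h=u/v$ almost everywhere, so the integrand equals $(u^2/v)'$. Moreover $|u^2/v|\le|v|$ tends to $0$ at both ends of the component, whether they are finite or infinite. The integrand is integrable, so summing over the components proves \eqref{line}.

Integrating \eqref{line} over the lines and summing over $l$, we obtain $\Ecal=0$. By Lemma \ref{energy}, the nonnegative continuous function $D$ vanishes on $\supp\nu$.

Let $H$ be the range of $a$, and suppose that $H\ne\{0\}$. By \eqref{bdlp}, the noise has an independent summand with law $\Ncal(0,a/2)$. Disintegrating along the fibers $y+H$, we may therefore choose versions of $q_1,q_2$ that are, on each fiber, convolutions of finite measures with a nondegenerate Gaussian density on $H$. On each fiber, $q$ is then either identically zero or everywhere positive, and $h$ is smooth.

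The variable $L_\tau$ has the law of $Z_\tau+\sqrt\tau N$, where $Z$ is the L\'evy process without the Gaussian part and $N\sim\Ncal(0,a)$ is independent of it. Let $N'$ be an independent copy of $N$, and let $q^\tau$ be the convolution of $q$ with the law of $Z_\tau$. Comparing both $h(y+Z_\tau+\sqrt\tau N)$ and $h(y+Z_\tau+\sqrt\tau N')$ with $h(y)$, we find
$$\int q^\tau(y)\,\E\,\frac{\big(h(y+\sqrt\tau N)-h(y+\sqrt\tau N')\big)^2}{\tau}\,dy\le\frac{4\,\E D(L_\tau)}{\tau}\longrightarrow0 .$$
Along some sequence $\tau\downarrow0$ we have $q^\tau\to q$ almost everywhere. Fatou's lemma gives
$$\int q(y)\,\E\big((N-N')\cdot\nabla_Hh(y)\big)^2dy=0,$$
where $\nabla_H$ is the gradient along $H$. Hence $h$ is constant on almost every fiber, and $H\subset S$. \qed

\begin{lem}\label{dense}
If $S-S$ is dense in $\R^d$, then $\mu_1=\mu_2$.
\end{lem}

\pf
By \eqref{bdlp}, $\hat k$ has no zeros, so it suffices to prove that $q_1=q_2$ almost everywhere. Suppose not. Since $\int q_1=\int q_2$, the disjoint sets
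$$F=\{1/2<h\le1\},\qquad F'=\{h<1/2\}$$
both have positive measure. Choose bounded subsets $F_0\subset F$ and $F_0'\subset F'$ of positive measure. The measure of $(F_0+z)\cap F_0'$ is continuous in $z$ and not identically zero. It is therefore positive at some $z=s-s'$ with $s,s'\in S$. Then $F+s$ and $F'+s'$ meet in positive measure. But $F+s\subset F$ and $F'+s'\subset F'$ up to null sets, a contradiction. \qed

\medskip
\noindent{\bf Case (iii).}
By Lemma \ref{inv}, the closure of $S-S$ is a closed subgroup of $\R^d$ containing $\supp\nu$ and the range of $a$. If it were a proper subgroup, there would be $\xi\ne0$ with $\xi\cdot z\in2\pi\Z$ for all of its elements $z$. Then $a\xi=0$ and
$$\operatorname{Re}\Psi(\xi)=-\tfrac12\,\xi\cdot a\xi-\int\big(1-\cos(\xi\cdot z)\big)\,\nu(dz)=0,$$
contrary to (B). So Lemma \ref{dense} applies.

\medskip
For the other cases we use two unimodality theorems. Every self-decomposable law on $\R$ is unimodal \cite{Yam}. Every symmetric self-decomposable law on $\R^d$ is a mixture of uniform distributions on symmetric compact convex sets \cite{Wolfe}. In particular, if such a law has a continuous density, then that density is nonincreasing along rays from the origin.

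\begin{lem}\label{reg}
Condition {\rm(A)} holds if $d=1$, and also in case {\rm(ii)}.
\end{lem}

\pf
In case (ii), $\Psi(\xi)$ is the $r$-derivative of $\log\hat k(r\xi)$ at $r=1$. So $\Psi$, $a$ and $\nu$ are rotation invariant. Write $k(z)=\kappa(|z|)$ in this case. It suffices to show that $\kappa$ is locally absolutely continuous on $(0,\infty)$ and that $|z|\kappa'(|z|)\in L^1(\R^d)$. Indeed, on every line parallel to the $l$-th axis that misses the origin, we then have $\partial_l(z_lk)=k+z_l^2\kappa'(|z|)/|z|$.

Suppose first that $a=0$ and $|\nu|<\infty$. After a translation, which is not needed in case (ii), we have $\Psi=\hat\nu-|\nu|$. By \eqref{fourier},
\begin{equation}\label{cp}
\dv(zk)=|\nu|\,k-\nu*k\in L^1(\R^d).
\end{equation}
For $d=1$ this is (A). In case (ii) it gives the required properties of $\kappa$, because $\dv(zk)=d\,\kappa(|z|)+|z|\kappa'(|z|)$ away from the origin.

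Suppose next that $a\ne0$ or $|\nu|=\infty$. In both settings $\nu\{z_1=0\}=0$, and
$$-\log|\hat k(re_1)|=\frac{a_{11}r^2}4+\int\!\int_0^1\big(1-\cos(srz_1)\big)\,\frac{ds}s\,\nu(dz).$$
For $z_1\ne0$, the inner integral is asymptotic to $\log r$ as $r\to\infty$. By Fatou's lemma, $|\hat k|$ decays faster than any power, so $k$ is smooth.

If $d=1$, let $c$ be a mode of $k$. Then $(z-c)k'(z)\le0$, and integration by parts gives $\int|z-c|\,|k'(z)|\,dz\le1$. In case (ii), $\kappa$ is nonincreasing, and the same calculation gives $\int|z|\,|\kappa'(|z|)|\,dz\le d$. \qed

\medskip
\noindent{\bf Case (ii).}
By Lemma \ref{reg} and case (iii), only (B) remains to be checked. Suppose that $\operatorname{Re}\Psi(\xi)=0$ for some $\xi\ne0$. Then the scalar matrix $a$ is zero, and $\nu$ is concentrated on $\{z:\xi\cdot z\in2\pi\Z\}$. Since $d\ge2$, this set meets each sphere centered at the origin in a set of surface measure zero. So $\nu=0$ by rotation invariance, which contradicts nondegeneracy.

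\medskip
\noindent{\bf Case (i) with $d=1$.}
If (B) holds, we conclude by Lemma \ref{reg} and case (iii). Otherwise $a=0$, and $\nu$ is a nonzero finite measure on a lattice $\lambda\Z$. Translate the noise so that \eqref{cp} holds. By Lemma \ref{avg}(a), the continuous versions of $J_1$ and $J_2$ satisfy
\begin{equation}\label{lat}
J_i'=|\nu|\,q_i-\nu*q_i,\qquad J_i(y)=\int\!\int_{y-z}^yq_i(s)\,ds\,\nu(dz).
\end{equation}
Every atom $z$ of $\nu$ lies in $S$ by Lemma \ref{inv}, so $q_1(y-z)=h(y)q(y-z)$ for almost every $y$. Hence $J_1'=hJ'$ almost everywhere. Together with \eqref{prop}, this gives $(J_1/J)'=0$ on $\{J\ne0\}$. Therefore
\begin{equation}\label{const}
h\text{ is almost everywhere constant on each component of }\{J\ne0\}.
\end{equation}
It suffices to show that $h$ is almost everywhere constant on $Q$. The constant is then $1/2$, so $q_1=q_2$ and $\mu_1=\mu_2$.

Suppose that all atoms of $\nu$ have the same sign, say positive, and let $z$ be one of them. Let $y_*\ge-\infty$ be the essential infimum of $Q$, and let $y>y_*$. For some $n\ge0$, the interval $(y-(n+1)z,\,y-nz)$ meets $Q$ in positive measure. Since $nz\in S$, so does $(y-z,y)$. By \eqref{lat}, $J>0$ on $(y_*,\infty)$, and \eqref{const} gives the claim.

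Suppose now that $\nu$ has atoms of both signs. The semigroup they generate is then a group, which we may take to be $\lambda\Z$ with $\lambda>0$. Thus $\pm\lambda\in S$, and $h$ is $\lambda$-periodic almost everywhere. If $h$ is not almost everywhere constant, there is a point $y_0$ in no neighborhood of which it is almost everywhere constant. By periodicity and \eqref{const}, $J(y_0+n\lambda)=0$ for all $n\in\Z$. Let $M_n$ be the integral of $q$ over $(y_0+n\lambda,\,y_0+(n+1)\lambda)$. Integrating the first equality in \eqref{lat} over this interval and summing over $i$, we get
$$|\nu|\,M_n=\sum_j\nu(\{j\lambda\})\,M_{n-j}.$$
Since $\sum_nM_n=2$, the sequence attains a positive maximum at some $n_0$. If $j\lambda$ is an atom of $\nu$, the last equality forces $M_{n_0}=M_{n_0-j}=M_{n_0-2j}=\cdots$. This contradicts summability.

\medskip
\noindent{\bf Case (i) with $d\ge2$.}
Here $k(z)=k_1(z_1)\cdots k_d(z_d)$, and each factor is nondegenerate and self-decomposable. Each factor satisfies (A), so $k$ does too, and $J_1,J_2$ are well defined. Take unimodal versions of the factors. Then $\{k_l>0\}$ is an interval, and it is unbounded because a nondegenerate infinitely divisible law has unbounded support \cite[Section 24]{Sato}. After reflecting some coordinates, we may assume that each of these intervals is unbounded above. Then $Q+se_l\subset Q$ for all $s\ge0$.

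Write $y=(y_1,y')$. For almost every $y'$, the formula
$$\mu_i^{y'}(A)=\int 1_A(x_1)\prod_{l\ge2}k_l(y_l-x_l)\,\mu_i(dx)$$
defines finite measures on $\R$. For the noise $k_1$, their marginals are $q_i(\cdot,y')$, and their fields $J$ are the first coordinates of $J_i(\cdot,y')$. By \eqref{prop} and the one-dimensional case, applied after normalization, either one of these two measures is zero or they are proportional. In both cases $h(\cdot,y')$ is constant on the part of the line that lies in $Q$.

Hence $se_1\in S$ for all $s\ge0$, and the same holds for the other axes. So $S$ contains an orthant, $S-S=\R^d$, and Lemma \ref{dense} completes the proof. \qed

\section{Proof of Theorem \ref{stab}}

Condition (A) was verified above in every case of Theorem \ref{main}, and Lemmas \ref{avg} and \ref{energy} hold for arbitrary $\mu_1,\mu_2$. We keep their notation and assume that $\Delta<\infty$.

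The density $k$ is positive, and it is bounded because it is integrable and $\log k$ is Lipschitz. The functions $\log q_1$ and $\log q_2$ are $K$-Lipschitz. Hence $Q=\R^d$ and
$$|\nabla h|=h(1-h)\,|\nabla\log q_1-\nabla\log q_2|\le K/2 .$$
On almost every line parallel to the $l$-th axis, let $u$ and $v$ again be the $l$-th coordinates of $J_1$ and $J$. The function $2hu-h^2v$ tends to $0$ at both ends of the line, and its derivative is $2hu'-h^2v'+2h'(u-hv)$. Moreover,
$$J_1-hJ=\frac{q_1q_2}{q}\,(\epsilon_{\mu_1}-\epsilon_{\mu_2}),\qquad \frac{q_1q_2}{q}\le\min(q_1,q_2).$$
Integrating over the lines and summing over $l$, we obtain
$$\Ecal=-2\int\nabla h\cdot(J_1-hJ)\,dy\le K\Delta .$$
Lemma \ref{energy} and the lower bound on $\nu$ now give
\begin{equation}\label{loc}
c_R\int_B\int_Bq(y)\big(h(w)-h(y)\big)^2\,dw\,dy\le\int D\,d\nu\le K\Delta .
\end{equation}

Since $\int q=2$ and $\int qh=1$, we have $2h(y)-1=\int q(w)\big(h(y)-h(w)\big)\,dw$. Therefore
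$$\|q_1-q_2\|_{L^1}=\int q\,|2h-1|\,dy\le\iint q(y)q(w)\,|h(y)-h(w)|\,dw\,dy .$$
By the Cauchy--Schwarz inequality, the bound $q\le2\|k\|_\infty$ and \eqref{loc}, the part of the last integral over $B\times B$ is at most $2\big(2\|k\|_\infty K\Delta/c_R\big)^{1/2}$. Since $|h(y)-h(w)|\le1$, the remaining part is at most $4\int_{\R^d\setminus B}q$. \qed

\section{Proof of Theorem \ref{counter}}

Let $T$ be integer valued with $\mathbb P(T=n)=2^{-|n|}/3$. We first show that the posterior mean of $x$ given $x+T=n$ is the same under $\mu_1$ and $\mu_2$ for every $n\in\Z$.

Put $\sigma_1=1160\,\mu_1$ and $\sigma_2=1161\,\mu_2$. The posterior mean under $\mu_i$ is $A_i(n)/B_i(n)$, where
$$A_i(n)=\sum_xx\,2^{-|n-x|}\sigma_i(\{x\}),\qquad B_i(n)=\sum_x2^{-|n-x|}\sigma_i(\{x\}).$$
By symmetry, both posterior means vanish at $n=0$, and it suffices to consider $n\ge1$. For $n=1$,
$$A_1(1)=225,\qquad B_1(1)=\tfrac{225}2,\qquad A_2(1)=213,\qquad B_2(1)=\tfrac{213}2,$$
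so both posterior means equal $2$.

Let $n\ge2$. The atoms at $\pm4$ contribute equally for $i=1$ and $i=2$. Every other atom $x$ satisfies $2^{-|n-x|}=2^{-n}2^x$. The equalities
$$20\big(2+\tfrac12\big)=50=33+4\big(4+\tfrac14\big),\qquad 20\big(2-\tfrac12\big)=30=4\big(8-\tfrac12\big)$$
then give $B_1(n)=B_2(n)$ and $A_1(n)=A_2(n)$.

Now let $\epsilon=T+U$, where $U$ is independent of $(x,T)$ and has a density supported in an interval of length one. Observing $y=x+T+U$ is almost surely equivalent to observing the pair $(x+T,U)$. Hence $\E[x\mid y]=\E[x\mid x+T]$, and the noise predictor $y-\E[x\mid y]$ is the same for $\mu_1$ and $\mu_2$. It remains to choose $U$.

For the first assertion, write $T=G-G'$, where $G$ and $G'$ are independent and take each value $n\ge0$ with probability $2^{-n-1}$. Let $U$ have density proportional to $2^{-u}$ on $[0,1)$. Then $G+U$ is exponentially distributed. Exponential and geometric laws are infinitely divisible, and hence so is $\epsilon=(G+U)-G'$. Its density is bounded and everywhere positive.

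For the second assertion, let $\phi$ be a smooth function that is positive on $(0,1/2)$ and zero elsewhere. Its Fourier transform is entire and has only countably many zeros. So for some real $s$, the Fourier transform of $\phi_s(u)=e^{su}\phi(u)$ has no real zeros. Let $U$ have density proportional to the convolution of $\phi_s(u)$ with $\phi_s(-u)$. This density is smooth, even, supported in $[-1/2,1/2]$ and positive in the interior. Consequently $k$ is smooth, even and positive outside $\frac12+\Z$, and $\hat k(\xi)$ is a positive multiple of
$$\frac{|\hat\phi_s(\xi)|^2}{5-4\cos\xi}>0 .$$
This completes the proof. \qed

\end{document}
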